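# STABLE BATCHED BANDITS: A SHORT PROOF OF FREE INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of *Stable Batched Bandit: Optimal Regret with Free Inference*, which says that a two-batch elimination algorithm is stable and has asymptotically normal sample means. The original proof combines a finite-time law of the iterated logarithm with a martingale central limit theorem. Ours uses Chebyshev's inequality twice and the central limit theorem for iid variables. It also gives joint normality, and it needs neither sub-Gaussian tails nor a rate of growth for the exploration bonus.

The printed theorem is false at the critical value $\beta=1$ of its parameter. We give a counterexample, determine exactly when the claim holds there, and prove it in all such cases. We also give a short proof of the companion theorem for $B$ batches.

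## 1 INTRODUCTION

A bandit algorithm decides how often to sample an arm by looking at its rewards. The size of each sample therefore depends on the values in it, and the usual normal approximation can fail. The paper *Stable Batched Bandit: Optimal Regret with Free Inference*, cited below as [SBB], shows that elimination algorithms can avoid this failure. Its main result, Theorem 1, treats an explore-then-commit (ETC) rule with two batches. Its Theorem 2 treats many batches of a fixed size.

The two-batch rule consults the data only once. Away from the critical threshold, the outcome of that comparison can be predicted. Substituting the prediction gives an experiment whose sample sizes are independent of its rewards, and the ordinary central limit theorem (CLT) applies to it. This is our entire argument.

### 1.1 RELATED WORK

#### 1.1.1 BATCHED BANDITS AND EXPLORE-THEN-COMMIT ALGORITHMS

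The algorithms of [SBB] descend from the elimination method of Auer & Ortner (2010). Perchet et al. (2016) study the regret of batched ETC policies. We use two standard devices from regret analysis: drawing all rewards in advance, and analyzing ETC through one difference of sample means (Lattimore & Szepesvári, 2020, Section 4.6 and Chapter 6). For pathwise analysis of pull counts by the strong law of large numbers, see Fan & Glynn (2022).

#### 1.1.2 STATISTICAL INFERENCE WITH BANDIT DATA

The stability condition goes back to Lai & Wei (1982). The closest work is [SBB] itself, whose proof is the only earlier one we know. It follows the analysis of UCB by Khamaru & Zhang (2024): a time-uniform concentration bound gives stability, and a martingale CLT then gives normality. Recent work, such as Yan & Zhong (2026), takes the same second step.

Zhang et al. (2020) exhibit non-normal limits in batched experiments, and our counterexample has the same mechanism. Niu & Ren (2025) develop general two-stage limits with proportional stage sizes, which excludes the logarithmic first batch of interest here.

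Replacing a consistent data-driven choice by its limit is a familiar step in model selection (Pötscher, 1991). So is the failure of that step near the selection threshold (Leeb & Pötscher, 2005). The CLT with an independent random number of terms is also classical (Robbins, 1948). Our contribution is to observe that these elementary ideas suffice here.

### 1.2 CONTRIBUTIONS

- We prove Theorem 1 of [SBB], together with its extension to general bonuses, in three short steps (Section 4.1). No martingale, maximal inequality or exponential tail bound appears.
- We settle the boundary case $\beta=1$ (Proposition 1).
- We prove Theorem 2 of [SBB] without an iterated logarithm bound or a martingale CLT. The proof allows an inactive arm to return, which the algorithm permits and the original proof does not address.

## 2 PROBLEM SET UP

There are two arms and $T$ rounds. The $i$-th pull of arm $a$ returns $X_{a,i}\sim\mathcal P_a$, with mean $\mu_a$ and variance $\sigma_a^2>0$. All rewards and all coin tosses of the algorithm are independent, and we draw them in advance. Label the arms so that $\Delta=\mu_1-\mu_2\ge0$. Unless stated otherwise, the laws $\mathcal P_a$ may depend on $T$. Limits are taken as $T\to\infty$.

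**Assumption A.** The quantity $s^2=\sigma_1^2+\sigma_2^2$ is bounded, and the variables $(X_{a,1}-\mu_a)^2/\sigma_a^2$ are uniformly integrable over $T$.

If only the means depend on $T$, this just says that the variances are finite. It also holds for 1-sub-Gaussian laws that vary with $T$ and have variances bounded away from zero, because their fourth moments are bounded. It thus includes the setting of [SBB]. Here 1-sub-Gaussian means that $\mathbb E e^{t(X_{a,1}-\mu_a)}\le e^{t^2/2}$ for all real $t$.

Write
$$\bar X_a(k)=\frac1k\sum_{i\le k}X_{a,i},\qquad U_a(k)=\frac{\sqrt k\,(\bar X_a(k)-\mu_a)}{\sigma_a},$$
and let $\Phi$ be the standard normal distribution function. Uniform integrability implies Lindeberg's condition, so the classical CLT gives
$$U_a(k_T)\xrightarrow{d}\mathcal N(0,1)\quad\text{for all non-random integers }k_T\to\infty.\tag{1}$$

**Goal:** Let $n_{a,T}$ be the final number of pulls of arm $a$, and let $\bar\mu_{a,T}=\bar X_a(n_{a,T})$ be its sample mean. With $Z_a=U_a(n_{a,T})$, we want to show that
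$$(Z_1,Z_2)\xrightarrow{d}\mathcal N(0,I_2).\tag{2}$$
For any estimator with $\hat\sigma_{a,T}/\sigma_a\xrightarrow{p}1$, Slutsky's theorem then gives
$$\frac{\sqrt{n_{a,T}}\,(\bar\mu_{a,T}-\mu_a)}{\hat\sigma_{a,T}}\xrightarrow{d}\mathcal N(0,1),\tag{3}$$
so the usual confidence intervals are asymptotically exact.

## 3 MAIN RESULTS

### 3.1 STABLE BANDIT ALGORITHMS

An algorithm is *stable* if there are non-random $n_a^*\to\infty$ such that $n_{a,T}/n_a^*\xrightarrow{p}1$ for $a=1,2$.

Both algorithms below use a non-random bonus $q=q_T\to\infty$. The default in [SBB] is $q=\sqrt{2\log T}$. An arm is active if its upper confidence bound is at least both lower confidence bounds. Explicitly, at current counts $(n_1,n_2)$, put
$$D=\bar X_1(n_1)-\bar X_2(n_2),\qquad w=\frac q{\sqrt{n_1}}+\frac q{\sqrt{n_2}}.$$
The active set is
$$\mathcal A=\begin{cases}\{1\}&\text{if }D>w,\\ \{1,2\}&\text{if }|D|\le w,\\ \{2\}&\text{if }D<-w.\end{cases}\tag{4}$$

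### 3.2 INFERENCE IN 2-BATCH BANDITS

> **Two-batch algorithm** (Algorithm 1 of [SBB]). The input is a non-random integer $m=m_T$ with $1\le m\le T/2$.
>
> 1. Take $m$ samples from each arm and compute $\mathcal A$.
> 2. If one arm is active, give it all $T-2m$ remaining rounds. Otherwise, assign each remaining round by a fair coin.

**Condition on $m$:** The regimes in [SBB] are indexed by
$$\beta=\lim\frac{m\Delta^2}{4q^2}\in[0,\infty],$$
where $4q^2=8\log T$ for the default bonus. We use the finer quantity
$$z=\sqrt m\,\Delta-2q.$$
Since $z/(2q)\to\sqrt\beta-1$, we have $z\to-\infty$ if $\beta<1$, and $z\to+\infty$ if $\beta>1$.

**Theorem 1.** *Let Assumption A hold and let $q\to\infty$.*

*(a) If $z\to-\infty$, in particular if $\beta<1$, the two-batch algorithm is stable with $n_1^*=n_2^*=T/2$.*

*(b) Let $m\to\infty$. If $z\to+\infty$, in particular if $\beta>1$, it is stable with $n_1^*=T-m$ and $n_2^*=m$.*

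*In both cases, (2) and (3) hold.*

The proof is in Section 4.1. For $1<\beta<\infty$ we have $4\beta q^2/\Delta^2=m+o(m)$ and $m\le T-m$. The counts in (b) may therefore be replaced by $T-4\beta q^2/\Delta^2$ and $4\beta q^2/\Delta^2$. These are the counts in Theorem 1 and Corollary 1 of [SBB].

**Comparison with the printed statement:** We drop sub-Gaussianity and the conditions $T-2m\to\infty$ and $q/\sqrt{\log\log T}\to\infty$. Three corrections to the printed statement are unavoidable.

1. It multiplies by $\hat\sigma_{a,T}$ where (3) divides. With multiplication, the limiting variance would be $\sigma_a^4$.
2. It omits $m\to\infty$ when $\beta>1$. Its own conclusion requires this, since its $n_2^*$ is asymptotic to $m$ and must diverge. The condition is automatic when $\Delta$ is bounded.
3. It includes every sequence with $\beta=1$ in case (a). The next result identifies the sequences that belong there.

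**Proposition 1.** *Let Assumption A hold, let $q\to\infty$, and put $p_T=\mathbb P(\mathcal A\ne\{1,2\})$.*

*(i) The two-batch algorithm is stable with $n_1^*=n_2^*=T/2$ if and only if $(1-2m/T)\,p_T\to0$. In that case, (2) and (3) hold. Moreover, $p_T=\Phi(z/s)+o(1)$ whenever $m\to\infty$.*

*(ii) Take $\mathcal P_1=\mathcal N(1,1)$, $\mathcal P_2=\mathcal N(0,1)$, $q=\sqrt{2\log T}$ and $m=\lceil8\log T\rceil$. Then $\beta=1$ and $T-2m\to\infty$, but the algorithm is not stable and $\mathbb P(Z_2\le0)\to5/8$.*

See Appendix A.1 for the proof. Together, Theorem 1 and Proposition 1(i) cover every instance in which the stability claim of [SBB, Theorem 1] is true. The original argument breaks at $\beta=1$ because it treats a ratio that converges to 1 as being eventually at least 1.

### 3.3 INFERENCE IN B-BATCHED BANDITS

> **$B$-batch algorithm** (Algorithm 3 of [SBB]). Let $T=2mB$.
>
> 1. In the first batch, take $m$ samples from each arm.
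> 2. Before each later batch, recompute (4) from all data so far. Divide the batch's $2m$ pulls equally among the active arms.

**Theorem 2.** *Fix $m$ and two 1-sub-Gaussian reward laws. Let $q=\sqrt{2\log T}$ and $B\to\infty$. The $B$-batch algorithm is stable with*
$$n_2^*=\begin{cases}T/2&\text{if }\Delta=0,\\ 8\log T/\Delta^2&\text{if }\Delta>0,\end{cases}\qquad n_1^*=T-n_2^*,$$
*and (2) and (3) hold.*

See Appendix A.2 for the proof.

## 4 PROOFS

This section contains the whole proof of the main theorem. It uses nothing from the appendix.

### 4.1 PROOF OF THEOREM 1

Let $\mathcal A^*=\{1,2\}$ in case (a) and $\mathcal A^*=\{1\}$ in case (b). Take $T$ so large that $z<0$ in case (a) and $z>0$ in case (b).

**Step 1: the decision is predictable.** By (4), the algorithm compares
$$W=\sqrt m\,\big(\bar X_1(m)-\bar X_2(m)\big)$$
with $\pm2q$. This variable has mean $2q+z\ge0$ and variance $s^2$. Its mean lies in the region that selects $\mathcal A^*$, at distance at least $|z|$ from both thresholds. Chebyshev's inequality gives
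$$\mathbb P(\mathcal A\ne\mathcal A^*)\le s^2/z^2\to0.\tag{5}$$

**Step 2: stability.** Let $V\sim\mathrm{Bin}(T-2m,1/2)$ count the pre-drawn coins that select arm 1. Define
$$(N_1,N_2)=\begin{cases}(m+V,\;T-m-V)&\text{in case (a)},\\ (T-m,\;m)&\text{in case (b)}.\end{cases}$$
This pair is independent of all rewards, and it equals $(n_{1,T},n_{2,T})$ on the event $\{\mathcal A=\mathcal A^*\}$. In case (b), $N_a=n_a^*$. In case (a), $N_a$ has mean $T/2$ and variance at most $T/4$, so $N_a/n_a^*\xrightarrow{p}1$ by Chebyshev's inequality. Stability now follows from (5).

**Step 3: normality.** Fix $x_1,x_2\in\mathbb R$ and put $F_a(k)=\mathbb P(U_a(k)\le x_a)$. Applying (1) to a maximizing index shows that
$$\max_{n_a^*/2\le k\le T}|F_a(k)-\Phi(x_a)|\to0.$$
By Step 2, $N_a$ lies in this range with probability tending to one. Conditioning on $(N_1,N_2)$, and using independence and $0\le F_a\le1$, we get
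$$\mathbb P\big(U_1(N_1)\le x_1,\;U_2(N_2)\le x_2\big)=\mathbb E\big[F_1(N_1)F_2(N_2)\big]\to\Phi(x_1)\Phi(x_2).$$
The left side differs from $\mathbb P(Z_1\le x_1,Z_2\le x_2)$ by at most the probability in (5). This proves (2), and hence (3). ∎

## 5 DISCUSSION

The two proofs of the main theorem compare as follows.

| | [SBB] | Section 4.1 |
|---|---|---|
| Quantities controlled | Both sample means at all times | One difference at one time |
| Concentration tool | Finite-time iterated logarithm bound | Chebyshev's inequality |
| Elimination analysis | One calculation per regime | The single bound (5) |
| Limit theorem | Martingale CLT | CLT for iid variables |
| Conclusion | Marginal normality | Joint normality |

The proof also makes precise the principle of [SBB] that the data can be treated as iid. On $\{\mathcal A=\mathcal A^*\}$, the whole record of actions and rewards equals that of the non-adaptive experiment that always uses $\mathcal A^*$. The laws of the two records are therefore within $s^2/z^2$ in total variation, so any limit in distribution transfers from one to the other. By Proposition 1(ii), the normal approximation cannot be uniform across the elimination threshold.

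We have not revisited the separate stopping-time algorithm of [SBB, Corollary 2] or its regret bound.

## REFERENCES

[SBB] Anonymous. Stable batched bandit: Optimal regret with free inference. Manuscript under double-blind review.

F. J. Anscombe. Large-sample theory of sequential estimation. *Proceedings of the Cambridge Philosophical Society*, 48:600–607, 1952.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595, 2024.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10:154–166, 1982.

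T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

H. Leeb and B. M. Pötscher. Model selection and inference: Facts and fiction. *Econometric Theory*, 21:21–59, 2005.

Z. Niu and Z. Ren. Assumption-lean weak limits and tests for two-stage adaptive experiments. arXiv:2505.10747, 2025.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *The Annals of Statistics*, 44:660–681, 2016.

B. M. Pötscher. Effects of model selection on inference. *Econometric Theory*, 7:163–185, 1991.

A. Rényi. On the asymptotic distribution of the sum of a random number of independent random variables. *Acta Mathematica Academiae Scientiarum Hungaricae*, 8:193–199, 1957.

H. Robbins. The asymptotic distribution of the sum of a random number of random variables. *Bulletin of the American Mathematical Society*, 54:1151–1161, 1948.

S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014, 2026.

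K. W. Zhang, L. Janson, and S. A. Murphy. Inference for batched bandits. *Advances in Neural Information Processing Systems*, 33:9818–9829, 2020.

## A PROOFS OF THE REMAINING RESULTS

### A.1 PROOF OF PROPOSITION 1

We use $W$ and the case (a) counts $N_a$ from Section 4.1. Recall that $N_a/(T/2)\xrightarrow{p}1$ for every choice of $m$.

**Part (i).** If both arms are active, then $n_{a,T}=N_a$. Otherwise $n_{a,T}\in\{m,T-m\}$. Hence
$$\left|\frac{n_{a,T}}{T/2}-1\right|=\Big(1-\frac{2m}T\Big)\mathbf 1_{\{\mathcal A\ne\{1,2\}\}}+o_p(1).$$
The first term on the right lies in $[0,1]$. It therefore tends to zero in probability exactly when its mean $(1-2m/T)p_T$ tends to zero. This proves the equivalence.

Suppose the condition holds. Every subsequence has a further subsequence along which $p_T\to0$ or $2m/T\to1$, so it suffices to prove (2) in these two cases. In the first, Steps 2 and 3 of Section 4.1 apply unchanged. In the second, write
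$$Z_a=\sqrt{\frac m{n_{a,T}}}\,\big(U_a(m)+R_a\big),\qquad R_a=\frac1{\sigma_a\sqrt m}\sum_{m<i\le n_{a,T}}(X_{a,i}-\mu_a).$$
The count $n_{a,T}$ depends only on the first batch and the coins, so it is independent of $(X_{a,i})_{i>m}$. Thus $\mathbb ER_a^2\le(T-2m)/m\to0$. Also $n_{a,T}/m\to1$, so $Z_a=U_a(m)+o_p(1)$. Now (2) follows from (1) and the independence of the arms.

Finally, let $m\to\infty$. The variable $(W-\mathbb EW)/s$ is the inner product of $(U_1(m),U_2(m))$ with a non-random unit vector. By (1), its distribution function tends to $\Phi$, and the convergence is uniform because $\Phi$ is continuous. Therefore $\mathbb P(W>2q)=\Phi(z/s)+o(1)$, while $\mathbb P(W<-2q)\le s^2/(4q^2)\to0$.

**Part (ii).** Here $z\to0$, and $G_a=U_a(m)$ are independent standard normals. The event
$$\{\mathcal A=\{1\}\}=\{G_1-G_2>-z\}$$
has probability tending to $1/2$. By part (i), so does $\{\mathcal A=\{1,2\}\}$. Thus the events $\{n_{2,T}=m\}$ and $\{n_{2,T}\ge T/4\}$ each have probability tending to $1/2$. Since $m=o(T)$, stability fails.

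On $\{\mathcal A=\{1\}\}$ we have $Z_2=G_2$. On $\{\mathcal A=\{1,2\}\}$ we have
$$Z_2=\sqrt{m/N_2}\;G_2+\sqrt{1-m/N_2}\;G'=G'+o_p(1),$$
where $G'$ is the standardized sum of the next $\max(N_2-m,1)$ rewards of arm 2. This variable is standard normal and independent of the first batch. Consequently,
$$\mathbb P(Z_2\le0)\to\mathbb P(G_2\le0,\;G_1>G_2)+\frac12\cdot\frac12=\frac38+\frac14=\frac58.\qquad∎$$

### A.2 PROOF OF THEOREM 2

The laws are fixed, so we use the same reward sequences for every $T$.

**Case 1: $\Delta=0$.** If an arm is ever inactive, then at the first such decision both counts equal some $k\le T/2$, and
$$\sqrt k\,|\bar X_1(k)-\bar X_2(k)|>2q.$$
For each $k$, the Chernoff bound gives this event probability at most $2e^{-q^2}=2/T^2$. By a union bound, $n_{1,T}=n_{2,T}=T/2$ with probability at least $1-1/T$.

**Case 2: $\Delta>0$.** As in [SBB], we bound the count from both sides, but the strong law of large numbers is enough to do so. Fix $\varepsilon\in(0,1)$, and put $\rho=(1+\varepsilon)/(1-\varepsilon)$ and $\nu=4q^2/\Delta^2=n_2^*$. Almost surely, for all large $T$,
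$$|\bar X_a(k)-\mu_a|\le\varepsilon\Big(\frac\Delta2+\frac q{\sqrt k}\Big)\qquad\text{for all }k\ge1\text{ and }a=1,2.$$
Indeed, by the strong law the first term covers all but finitely many $k$. The second covers the rest because $q\to\infty$.

At every decision we therefore have $|D-\Delta|\le\varepsilon(\Delta+w)$. By (4), this has three consequences.

- Since $D\ge-\varepsilon w$, arm 1 is always active. Hence $n_1\ge n_2$ throughout, and arm 2 receives at most $m$ pulls per batch.
- Whenever arm 2 is active, $D\le w$. This gives $\Delta\le\rho w\le2\rho q/\sqrt{n_2}$, or $n_2\le\rho^2\nu$. So $n_{2,T}\le\rho^2\nu+m$, even if arm 2 leaves and returns.
- For large $T$ this bound is below $T/2$, so arm 2 is inactive at some decision. At the first one, $n_1=n_2$ and $D>w$. This gives $2q/\sqrt{n_2}=w<\rho\Delta$, so $n_{2,T}>\nu/\rho^2$.

Thus $\rho^{-2}\le n_{2,T}/\nu\le\rho^2+m/\nu$ for all large $T$. Letting $\varepsilon\downarrow0$ along a sequence shows that $n_{2,T}/\nu\to1$ almost surely. Since $\nu=o(T)$, we also have $n_{1,T}/(T-\nu)\to1$.

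**Normality.** We use the random-index argument of Anscombe (1952) and Rényi (1957). Kolmogorov's inequality states that the partial sums $S(j)$ of independent centered variables of variance one satisfy $\mathbb P(\max_{j\le n}|S(j)|\ge x)\le n/x^2$.

Put $S_a(j)=\sqrt j\,U_a(j)$ and $k_a=\lceil n_a^*\rceil$. For $\eta>0$ and $\delta\in(0,1)$, applying the inequality on each side of $k_a$ gives
$$\mathbb P\big(|S_a(n_{a,T})-S_a(k_a)|>\eta\sqrt{k_a}\big)\le\mathbb P\big(|n_{a,T}-k_a|>\delta k_a\big)+\frac{2\delta}{\eta^2}.$$
Let $T\to\infty$ and then $\delta\downarrow0$. By stability, $Z_a=U_a(k_a)+o_p(1)$. The variables $U_1(k_1)$ and $U_2(k_2)$ are independent, so (1) gives (2), and hence (3). ∎
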